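# WHOLE-SEQUENCE CONVERGENCE FOR LIMIT VARIATIONAL INEQUALITIES WITH TAME ONE-PARAMETER APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convergence of the whole iteration sequence for limit variational inequalities. The approximations come from a tame (for instance, semialgebraic) one-parameter family, along a parameter sequence that is monotone but otherwise arbitrary and unknown. For a tame family of quasi-convex functions, we bound the length of any sequence of proximal type steps by a constant times the sum of its diameter and its errors. The constant depends neither on the parameter sequence nor on the step sizes. For monotone potential problems whose auxiliary problems have bounded solutions, this gives a convergent descent penalty method in two cases: the penalty parameter is a tame function of the family parameter, or it grows fast enough and a Slater condition holds. Without monotonicity, warm-started descent diverges for a polynomial in three variables with one linear constraint. Nevertheless, under the Slater and boundedness conditions, a randomized method using exhaustive search converges almost surely without monotonicity or potentiality. No method converges for all two-parameter families.

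*2020 Mathematics Subject Classification.* 90C33, 65K15, 90C25, 90C31, 03C64.

*Key words and phrases.* Variational inequality, limit problems, penalty method, finite length, self-contracted sequences, o-minimal structures.

## 1. Preliminaries

Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $G$ be a set-valued mapping on $D$. The *variational inequality* (VI) asks for a point $x^*\in D$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge0\quad\forall y\in D. \tag{1.1}$$

In a *limit* problem, $G$ and $D$ are not available. At stage $l$ we receive a continuous mapping $G_l:\mathbb R^n\to\mathbb R^n$, a nonempty closed convex set $V_l$, and a mapping $H_l:\mathbb R^n\to\mathbb R^m$ with convex components $H_{l,i}$. We set

$$D_l=\{x\in V_l\mid H_l(x)\le\mathbf 0\},\qquad P_l(x)=0.5\|[H_l(x)]_+\|^2 .$$

The pairs $(G_l,D_l)$ approach $(G,D)$ at an unknown rate.

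Konnov [16] treated the potential case $G_l=\nabla f_l$. His adaptive penalty method (APM) applies a descent process to $f_l+\tau_lP_l$ on $V_l$, starting from the previous point, until a gap function drops below $\varepsilon_l$. Its main feature is that the penalty parameters $\tau_l$, the tolerances $\varepsilon_l$ and the approximation errors need no concordance. Under coercivity conditions, the iterates have limit points and these solve (1.1). We ask whether the iterates themselves can be made to converge without concordance.

Earlier theorems on convergence of the whole sequence usually restrict the speed at which the parameters move. For convex problems they use slow or fast parametrization [3, 9] or summability conditions [2]. Weaker restrictions suffice for particular penalty schemes [4, 10]. For non-convex tame problems, the Kurdyka–Łojasiewicz technique [1, 17] handles a fixed function. It has been extended to inexact, penalty and smoothing methods under rate or summability conditions [19, 22, 23]. Such conditions cannot be checked when the accuracy is unknown, and adaptive rules need not respect them.

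Two known length estimates involve no rates. The first concerns exact descent for a *fixed* quasi-convex function [7, 11, 18]. The second concerns a point pushed by a tame moving set, *without* an objective function [12]. Our main result allows the objective and the set to move together, and also allows errors.

We suppose that the data are the members of one tame family at parameter values $t_l$. The sequence $\{t_l\}$ is only required to be monotone. It may pause for arbitrarily long and then jump. The results are as follows.

(i) For a tame family of quasi-convex functions, sequences of proximal type steps satisfy a length estimate that is uniform over all monotone parameter sequences and all step sizes (Theorem 3.2).

(ii) For convex $f_l$ with locally Lipschitz gradients and bounded auxiliary solutions, a descent penalty method has finite length and converges to a solution (Theorem 4.3). If $\tau_l\to+\infty$ is a tame function of $t_l$, any $\varepsilon_l\to0$ is allowed and no Slater condition is needed. For exact tame data this covers every increasing unbounded sequence $\{\tau_l\}$. Under a Slater condition, $\tau_l$ may be unrelated to $t_l$ if $\sum\tau_l^{-1/2}<\infty$.

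(iii) Convexity cannot be dropped in (ii). Both this method and (APM) diverge on a polynomial problem with exact data (Theorem 5.1).

(iv) Under a Slater condition and boundedness of auxiliary solutions, a different method converges almost surely for non-monotone and non-potential mappings, with unrelated $t_l$, $\tau_l$ and $\varepsilon_l$ (Theorem 5.2). It requires exhaustive search. With two approximation parameters, no method can always converge (Example 5.3).

## 2. Auxiliary properties

We fix an o-minimal structure on the real field and call its definable sets and mappings *tame*; see [13, 14]. Semialgebraic sets form such a structure, and a larger one also contains $\exp$ and $\log$. An extended-valued function is tame if its epigraph is. A family is tame if it is so jointly in the variables and the parameters.

Sets defined from tame sets by first-order formulas are tame. We also use the existence of tame selections (definable choice), the $C^1$ cell decomposition theorem, and the monotonicity theorem; see [13, Chapters 3, 6, 7].

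If $h(t,p)$ is a bounded tame real function with $t\in\mathbb R$, then the domain of $h(\cdot,p)$ splits into a uniformly bounded number of points and intervals on which $h(\cdot,p)$ is $C^1$ and monotone. Its variation can therefore be computed from partitions of bounded size. This gives the following property.

**(V)** The variation of $h(\cdot,p)$ over the part of its domain in $(-\infty,t]$ is a bounded tame function of $(t,p)$.

The *length* of a sequence $\{x^k\}$ is $\sum_k\|x^k-x^{k-1}\|$. By (V), if $a(t)$ is a bounded tame mapping, the lengths of $\{a(t_k)\}$ are uniformly bounded over all monotone sequences $\{t_k\}$.

The next lemma makes (V) uniform in an additional variable. The idea of following a tame curve of nearly extremal points comes from [12, 17].

**Lemma 2.1.** *Let $Q\subset\mathbb R^d$ be a bounded open box and let $Z\subseteq\mathbb R\times\mathbb R^q$ be tame. Let $g(x,t,p)$ be a bounded tame function on $Q\times Z$ that is $K$-Lipschitz in $x$. Then there is a bounded tame function $v\ge0$ on $Z$ such that*

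$$|g(x,t',p)-g(x,t,p)|\le v(t',p)-v(t,p)$$

*for all $x\in Q$ and all $(t,p),(t',p)\in Z$ with $t<t'$.*

*Proof.* Take a cell decomposition, in the coordinate order $(p,t,x)$, such that $g$ is $C^1$ on each cell. It splits $Z$ into cells whose fibres over $p$ are points or open intervals. It suffices to construct $v$ on each of these cells. Indeed, we can then add a large constant times the position of the cell among those lying over $p$. On cells with point fibres we take $v=0$.

Consider a cell with interval fibres $I_p$. Let $\Omega$ be the union of the cells above it whose fibres in $x$ are open. Then $\Omega_p$ is open in $Q\times I_p$, the function $g(\cdot,\cdot,p)$ is $C^1$ on it, and each fibre $\Omega_{t,p}$ has full measure in $Q$. Put

$$M(t,p)=\sup\{|\partial_tg(x,t,p)|\mid x\in\Omega_{t,p}\}\in[0,+\infty].$$

For $N>0$ choose $\xi\in\Omega_{t,p}$, tamely in $(t,p,N)$, with $|\partial_tg(\xi,t,p)|\ge0.5\min\{M,N\}$. Set $h=g(\xi,t,p)$. By the chain rule, for all but finitely many $t$,

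$$\min\{M,N\}\le 2|\partial_th|+2K\sum_i|\partial_t\xi_i|. \tag{2.1}$$

By (V), the integral of the right-hand side over $I_p$ is bounded independently of $N$. Hence the tame set $\{t\mid M(t,p)=+\infty\}$ is null, and so it is finite.

We now repeat the choice with $|\partial_tg(\xi,t,p)|\ge0.5M$ wherever $M$ is finite, and with any tame choice of $\xi\in Q$ elsewhere. Then (2.1) holds with $M$ on the left. Let $v(t,p)$ be twice the variation of $h$ up to $t$, plus $2K$ times the sum of the variations of the $\xi_i$ up to $t$. This function is bounded and tame, and

$$\int_t^{t'}M(s,p)\,ds\le v(t',p)-v(t,p).$$

Each function $g(x,\cdot,p)$ is continuous on $I_p$, because $g$ is Lipschitz in $x$ and continuous on $\Omega_p$, whose fibres are dense. By Fubini's theorem, for almost every $x$ the tame set $\{t\in I_p\mid(x,t)\notin\Omega_p\}$ is null, hence finite. For these $x$ the assertion follows by integrating $\partial_tg$. It extends to all $x$ by continuity. □

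The second lemma is geometric. For constant $v_k$ it is the length estimate for self-contracted sequences, and its proof adapts the mean width argument of [11, 18].

**Lemma 2.2.** *Let $x^0,\dots,x^N\in\mathbb R^n$ form a set of diameter $\Delta$, and let $v_0\le\dots\le v_N$. Suppose that for each pair $i<j$ there is a point $y$ with*

$$\|x^j-y\|\le v_j-v_i,\qquad \|x^k-y\|\le\|x^i-y\|+v_k-v_i\quad(i\le k\le j). \tag{2.2}$$

*Then the length of $\{x^k\}$ is at most $c_n(\Delta+v_N-v_0)$, where $c_n$ depends only on $n$.*

*Proof.* Set $\kappa=1/(6(n+1))$ and $M=3/\kappa$. Fix $i<N$ and write

$$d^k=x^k-x^i,\qquad r_k=v_k-v_i,\qquad I=\{k>i\mid r_k<\kappa\|d^k\|\}.$$

For $j>i$, take $y$ from (2.2) and put $z=y-x^i$. Then

$$\|d^j-z\|\le r_j,\qquad\|d^k-z\|\le\|z\|+r_k\quad(i<k\le j). \tag{2.3}$$

In particular,

$$\|d^{i+1}\|\le2\|z\|+r_{i+1}\le3(\|d^j\|+r_j). \tag{2.4}$$

Let $k<j$ both belong to $I$. Squaring the second inequality in (2.3) and using $r_k<\|d^k\|$, we get $\langle d^k,z\rangle\ge-r_k\|z\|$. Also $\|z\|\le2\|d^j\|$. Therefore

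$$\langle d^k,d^j\rangle\ge-r_k\|z\|-r_j\|d^k\|\ge-3\kappa\|d^k\|\|d^j\|.$$

If $I\neq\emptyset$, let $p$ be the point of least norm in the convex hull of the vectors $d^k/\|d^k\|$, $k\in I$. It is a convex combination of at most $n+1$ of them, so

$$\|p\|^2\ge\frac1{n+1}-3\kappa=3\kappa\ge4\kappa^2 .$$

Hence the unit vector $\nu=p/\|p\|$ satisfies $\langle\nu,d^j\rangle\ge2\kappa\|d^j\|$ for all $j\in I$. If $I=\emptyset$, let $\nu$ be any unit vector.

Take a unit vector $u$ with $\|u-\nu\|\le\kappa$. For $j\in I$ we have $\langle u,d^j\rangle\ge\kappa\|d^j\|$. For the other $j>i$ we have $\|d^j\|\le r_j/\kappa$. In both cases, using (2.4),

$$\langle u,d^j\rangle+Mr_j\ge\kappa(\|d^j\|+r_j)\ge(\kappa/3)\|x^{i+1}-x^i\|. \tag{2.5}$$

On the unit sphere define

$$h_i(u)=\min_{i\le j\le N}\{\langle u,x^j\rangle+Mv_j\}.$$

Then $h_{i+1}\ge h_i$ everywhere. By (2.5), $h_{i+1}-h_i\ge(\kappa/3)\|x^{i+1}-x^i\|$ on a cap whose normalized measure $\omega_n>0$ depends only on $n$. Moreover, $h_N-h_0\le\Delta+M(v_N-v_0)$. Integrating over the sphere and summing over $i$ gives the result with $c_n=9/(\kappa^2\omega_n)$. □

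## 3. Length of descent sequences for non-stationary problems

When the function changes, a small displacement of the level sets can place the current point on a much higher level. Function values are then of little use. We instead follow the lowest level set visited during a given period. Below, $d_H$ is the Hausdorff distance.

**Proposition 3.1.** *Let $L_k(\sigma)$, for $k=0,\dots,N$ and $\sigma\in\Sigma\subseteq\mathbb R$, be nonempty closed sets in $\mathbb R^n$ that increase with $\sigma$ and satisfy $d_H(L_k(\sigma),L_{k-1}(\sigma))\le b_k$ for all $\sigma$. Let the points $x^k\in L_k(\sigma_k)$ form a set of diameter $\Delta$, and let*

$$\|x^k-y\|\le\|x^{k-1}-y\|+e_k\quad\forall y\in L_k(\sigma_k),\quad k=1,\dots,N,$$

*where $e_k\ge0$. Then the length of $\{x^k\}$ is at most $c_n\big(\Delta+\sum_k(2b_k+e_k)\big)$.*

*Proof.* We check (2.2) for $v_k=\sum_{1\le s\le k}(2b_s+e_s)$. Given $i<j$, choose an index $q\in[i,j]$ with the least $\sigma_q$. Starting from $y^q=x^q$ and moving in both directions, choose $y^k\in L_k(\sigma_q)$, $i\le k\le j$, with $\|y^k-y^{k-1}\|\le b_k$. Since $y^k\in L_k(\sigma_k)$,

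$$\|x^k-y^k\|\le\|x^{k-1}-y^{k-1}\|+b_k+e_k\qquad(i<k\le j).$$

Put $y=y^i$, so that $\|y^k-y\|\le b_{i+1}+\dots+b_k$. Summing the displayed inequality from $q+1$ to $j$ gives the first part of (2.2). Summing it from $i+1$ to $k$ gives the second. Now apply Lemma 2.2. □

We now show that the level sets of a tame quasi-convex family can always be labelled so that $\sum b_k$ is bounded. This yields the main estimate.

**Theorem 3.2.** *Let $T\subseteq\mathbb R$, let $\Phi:\mathbb R^n\times T\to\mathbb R\cup\{+\infty\}$ be tame, and let each $\Phi(\cdot,t)$ be quasi-convex. Then there is a constant $C$, depending only on $\Phi$, with the following property. Let $t_0,\dots,t_N\in T$ be monotone, let $e_k\ge0$, and let $\Phi(x^k,t_k)<+\infty$ for all $k$. Suppose that for $k=1,\dots,N$,*

$$\|x^k-y\|\le\|x^{k-1}-y\|+e_k\quad\text{whenever}\quad\Phi(y,t_k)\le\Phi(x^k,t_k). \tag{3.1}$$

*Then*

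$$\sum_{k=1}^N\|x^k-x^{k-1}\|\le C\operatorname{diam}\{x^0,\dots,x^N\}+c_n\sum_{k=1}^Ne_k. \tag{3.2}$$

*Proof.* We may assume that the diameter $\Delta$ is positive. Treat $p=(x^0,\Delta)$ as a parameter, and let $B$ be the closed unit ball. Define

$$S(r,t,p)=\operatorname{cl}\{x\in B\mid\Phi(x^0+\Delta x,t)\le r\}.$$

We consider only the triples for which this set is nonempty. The sets are compact and convex, and they increase with $r$.

Apply Lemma 2.1 to $\operatorname{dist}(x,S(r,t,p))$ on $(-2,2)^n$, with $r$ as the scalar variable. We get a tame function $\psi(r,t,p)$, nondecreasing in $r$ and with values in a fixed interval $[0,K]$, such that

$$d_H(S(r),S(r'))\le|\psi(r)-\psi(r')|. \tag{3.3}$$

Here and below we omit $(t,p)$ when it is fixed. For $\sigma\in\mathbb R$ set

$$L(\sigma)=\{x\in B\mid\operatorname{dist}(x,S(r))\le[\sigma-\psi(r)]_+\ \text{ for all }r\}.$$

These sets form a tame family, are compact, and increase with $\sigma$. They contain the nonempty set $\bigcap_rS(r)$. By (3.3),

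$$L(\psi(r))=S(r). \tag{3.4}$$

We claim that

$$d_H(L(\sigma),L(\sigma'))\le2(\sigma-\sigma')\quad\text{for }\sigma'<\sigma. \tag{3.5}$$

Take $x\in L(\sigma)$. Let $S_+$ be the intersection of $B$ with all the sets $S(r)$ such that $\psi(r)\ge\sigma'$. They are nested and compact, so the projection $x'$ of $x$ onto $S_+$ satisfies $\|x'-x\|\le\sigma-\sigma'$. If no $r$ has $\psi(r)<\sigma'$, then $x'\in L(\sigma')$.

Otherwise, let $S_-$ be the closure of the union of the sets $S(r)$ with $\psi(r)<\sigma'$, and let $\sigma_-\le\sigma'$ be the supremum of these values $\psi(r)$. Since $S_-\subseteq S_+$ and $S_+$ is convex,

$$\operatorname{dist}(x',S_-)\le\operatorname{dist}(x,S_-)\le\sigma-\sigma_- .$$

Moving $x'$ by at most $\sigma-\sigma'$ towards its nearest point in $S_-$, we reach a point $x''\in S_+$ with $\operatorname{dist}(x'',S_-)\le\sigma'-\sigma_-$. If $\psi(r)<\sigma'$, then by (3.3) every point of $S_-$ lies within $\sigma_--\psi(r)$ of $S(r)$. Hence $x''\in L(\sigma')$, which proves (3.5).

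By (3.5), the function $\operatorname{dist}(x,L(\sigma,t,p))$ is Lipschitz in $(x,\sigma)$, uniformly in $(t,p)$. Apply Lemma 2.1 to it on $(-2,2)^n\times(-1,K+1)$, now with $t$ as the scalar variable. We get a function $v(t,p)$, nondecreasing in $t$ and with values in a fixed interval $[0,K']$, such that

$$d_H(L(\sigma,t,p),L(\sigma,t',p))\le|v(t,p)-v(t',p)|\quad\forall\sigma\in[0,K].$$

Finally, put

$$L_k(\sigma)=x^0+\Delta L(\sigma,t_k,p),\quad \sigma_k=\psi(\Phi(x^k,t_k),t_k,p),\quad b_k=\Delta|v(t_k,p)-v(t_{k-1},p)|.$$

Proposition 3.1 applies by (3.1) and (3.4). Monotonicity of $\{t_k\}$ gives $\sum b_k\le K'\Delta$. Thus (3.2) holds with $C=c_n(1+2K')$. □

As a first consequence, the summable error criterion of Rockafellar [20] gives finite length.

**Corollary 3.3.** *Let $\Phi$ be as in Theorem 3.2 and let $\{t_k\}$ be monotone. Let $\{x^k\}$ be a bounded sequence such that $\sum\|x^k-p^k\|<\infty$, where $p^k$ is a global minimizer, with finite value, of*

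$$\Phi(\cdot,t_k)+(2\alpha_k)^{-1}\|\cdot-x^{k-1}\|^2$$

*and the numbers $\alpha_k>0$ are arbitrary. Then $\{x^k\}$ has finite length. If $\Phi$ does not depend on $t$, tameness is not needed.*

*Proof.* The point $p^k$ is the nearest point to $x^{k-1}$ in the convex set $\{y\mid\Phi(y,t_k)\le\Phi(p^k,t_k)\}$. Hence $\{p^k\}$ satisfies (3.1) with $e_k=\|x^{k-1}-p^{k-1}\|$, and Theorem 3.2 applies. If $\Phi$ does not depend on $t$, apply Proposition 3.1 to the closures of its level sets, with $b_k=0$. □

**Example 3.4.** Tameness cannot be omitted in Theorem 3.2, as the minimizers of $\Phi(x,t)=(x-\sin t)^2/t$ show.

Monotonicity of $\{t_k\}$ cannot be replaced by convergence. Let $\Phi(x,t)=x_1^2$ on the line $x_2=t(x_1-1)$ in $\mathbb R^2$, and $\Phi=+\infty$ elsewhere. Both the projection onto this line and the jump to the minimizer $(0,-t)$ satisfy (3.1) with $e_k=0$. Project alternately onto the lines with parameters $t$ and $2t$ until the point is within $1/4$ of $(1,0)$. Then jump to $(0,-t)$, halve $t$, and repeat. The parameters tend to zero, while the sequence is bounded and diverges.

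## 4. Descent penalty method and its convergence

We return to VI (1.1). The first two assumptions express convergence of the data and are variants of those in [16]. The third is the tameness assumption.

**(A1)** The mappings $G_l$ are uniformly bounded on bounded sets. If $x^l\to x\in D$, then all limit points of $\{G_l(x^l)\}$ belong to $G(x)$.

**(A2)** If $x^l\in V_l$, $x^l\to x$ and $P_l(x^l)\to0$, then $x\in D$. Each $w\in D$ is the limit of a sequence $\{u^l\}$ with $u^l\in D_l$ for large $l$.

**(A3)** There are tame families $V[t]$, $G[t]$, $H[t]$, $t\in T\subseteq\mathbb R$, of data of the kind described in Section 1, and a monotone sequence $\{t_l\}\subseteq T$, such that $V_l=V[t_l]$, $G_l=G[t_l]$ and $H_l=H[t_l]$.

The following two assumptions are used only where stated.

**(A4)** $G[t]=\nabla f[t]$, where $f[t]:\mathbb R^n\to\mathbb R$ is a tame family of convex functions with locally Lipschitz gradients. We write $f_l=f[t_l]$.

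**(A5)** There are $\delta>0$ and bounded sequences of points $\bar u^l\in V_l$ and $a^l\in D_l$ such that $H_{l,i}(\bar u^l)\le-\delta$ for all $i$, and $\langle G_l(a^l),y-a^l\rangle\ge0$ for all $y\in D_l$.

The Lipschitz constants in (A4) need not be uniform. For example, the $f_l$ may be Moreau envelopes of a finite tame convex function $f$, with $G=\partial f$. In (A5), the points $a^l$ exist whenever the sets $D_l$ are nonempty and uniformly bounded.

**Lemma 4.1.** *Let* (A1) *and* (A2) *hold. Let $x^l\to x^*$, $y^l\to x^*$, $y^l\in V_l$ and $P_l(y^l)\to0$. Suppose that*

$$\liminf_{l\to\infty}\langle G_l(x^l),u^l-y^l\rangle\ge-0.5\|w-x^*\|^2$$

*for all $w$ and $\{u^l\}$ as in* (A2). *Then $x^*$ solves* (1.1).

*Proof.* By (A2), $x^*\in D$. By (A1), $\{G_l(x^l)\}$ has a limit point $g^*\in G(x^*)$. It satisfies $\langle g^*,w-x^*\rangle\ge-0.5\|w-x^*\|^2$ for all $w\in D$. Replace $w$ by $x^*+\lambda(w-x^*)$, divide by $\lambda$, and let $\lambda\searrow0$. □

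**Lemma 4.2.** *Let* (A1), (A3) *and* (A5) *hold. Then $\{a^l\}$ can be chosen with finite length, and there is $\Lambda>0$ such that*

$$\langle G_l(a^l),a^l-y\rangle\le\Lambda\|[H_l(y)]_+\|\quad\forall y\in V_l,\ \forall l. \tag{4.1}$$

*Proof.* Take a ball containing all the $a^l$. The set of $t$ for which the VI with data $V[t],G[t],H[t]$ has a solution in this ball is tame and contains all the $t_l$. Choose such a solution $a(t)$ tamely and redefine $a^l=a(t_l)$. By (V), this sequence has finite length.

For $y\in V_l$ and $h=\|[H_l(y)]_+\|$, convexity gives

$$(\delta y+h\bar u^l)/(\delta+h)\in D_l. \tag{4.2}$$

Inserting this point into the VI for $a^l$ yields $\delta\langle G_l(a^l),a^l-y\rangle\le h\langle G_l(a^l),\bar u^l-a^l\rangle$. The last inner product is bounded by (A1). □

In the potential case, set $\mu_l=f_l+\tau_lP_l$. As in [15, 16], we linearize $f_l$ and only the outer part of the penalty:

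$$m_l(x;y)=f_l(x)+\langle G_l(x),y-x\rangle+\tau_l\big(\langle[H_l(x)]_+,H_l(y)\rangle-P_l(x)\big).$$

This function is convex in $y$, and $m_l(x;x)=\mu_l(x)$. Under (A4) we also have $m_l(x;\cdot)\le\mu_l$. Let $y_l(x,\alpha)$ be the solution of

$$\min_{y\in V_l}\ \to\ \{m_l(x;y)+(2\alpha)^{-1}\|y-x\|^2\}.$$

This is the direction finding problem of (APM). It splits into one-dimensional problems when $V_l$ is a box and $H_l$ is separable. We replace the line search of [16] by backtracking in $\alpha$, as in [6].

**Method (DPM).** Choose $z^0\in\mathbb R^n$, $\gamma\in(0,1)$, a positive sequence $\{\tau_l\}$, and one of the stopping rules below.

Stage $l=1,2,\dots$ starts from $x=z^{l-1}$. Find the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ for which $y=y_l(x,\alpha)$ satisfies

$$\mu_l(y)\le m_l(x;y)+(2\alpha)^{-1}\|y-x\|^2. \tag{4.3}$$

If the stopping rule holds, set $z^l=y$ and end the stage. Otherwise set $x=y$ and repeat.

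*Rule (a):* $\|y-x\|\le\alpha\varepsilon_l$, where $\{\varepsilon_l\}$ is a given positive sequence.

*Rule (b):* the values of $\alpha$ accepted during the stage add up to at least $1$.

**Theorem 4.3.** *Let* (A1)–(A4) *hold.*

(i) *Use Rule (a) with any $\varepsilon_l\to0$. Suppose that $\tau_l=\tau(t_l)\to+\infty$ for a positive tame function $\tau$, and that each $\mu_l$ has a minimizer on $V_l$ of norm at most $R$. Then all stages are finite, and the sequence of all inner iterates converges to a solution of* (1.1). *Its length has a bound depending only on the tame families, the function $\tau$, $R$ and $z^0$.*

(ii) *Use Rule (b). Suppose that* (A5) *holds and $\sum\tau_l^{-1/2}<\infty$, with no relation between $\tau_l$ and $t_l$. Then all stages are finite, and $\{z^l\}$ has finite length and converges to a solution of* (1.1).

*Proof.* Fix $l$. If $x$ ranges over a bounded set, so do the points $y_l(x,\alpha)$ with $\alpha\le1$. On bounded sets $G_l$ and $H_l$ are Lipschitz, so $\mu_l(y)-m_l(x;y)=O(\|y-x\|^2)$. Hence backtracking is finite, and the accepted $\alpha$ are bounded away from zero while $x$ stays bounded.

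Strong convexity of the direction finding problem and (4.3) give

$$2\alpha[\mu_l(y)-\mu_l(u)]\le2\alpha[\mu_l(y)-m_l(x;u)]\le\|x-u\|^2-\|y-u\|^2\quad\forall u\in V_l. \tag{4.4}$$

After the first step of a stage we may take $u=x$. Each later step therefore decreases $\mu_l$ by at least $(2\alpha)^{-1}\|y-x\|^2$.

The function $\mu_l$ is bounded below on $V_l$. In case (i) this is assumed. In case (ii), take $a^l$ from Lemma 4.2. For $y\in V_l$ and $h=\|[H_l(y)]_+\|$, convexity and (4.1) give

$$\mu_l(y)-f_l(a^l)\ge0.5\tau_lh^2-\Lambda h\ge-\Lambda^2/(2\tau_l). \tag{4.5}$$

Thus, under either rule, the accepted $\alpha$ of an infinite stage would have a finite sum. By (4.4) its iterates would be bounded, so these $\alpha$ would be bounded away from zero. This contradiction shows that all stages are finite.

(i) Let $\Phi(\cdot,t)$ equal $f[t]+0.5\tau(t)\|[H[t]]_+\|^2$ on $V[t]$ and $+\infty$ elsewhere. By (4.4), the inner iterates of all stages, taken in order, satisfy (3.1) with zero errors and a monotone parameter sequence.

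Choose tamely a minimizer $a(t)$ of $\Phi(\cdot,t)$ with $\|a(t)\|\le R$, for all $t$ where one exists. Let $\ell$ be the length bound for $a(\cdot)$ given by (V). By (4.4), the distance to $a(t_l)$ does not increase during stage $l$. Hence all iterates have norm at most $\|z^0\|+2R+\ell$. Theorem 3.2 now gives the length bound, so the iterates converge to a point $x^*$.

Let $x^l$ be the point from which the last step of stage $l$ is made. For $u\in D_l$ we have

$$m_l(x^l;u)\le f_l(x^l)+\langle G_l(x^l),u-x^l\rangle\le f_l(z^l)+\langle G_l(x^l),u-z^l\rangle .$$

Together with (4.4) and Rule (a), this gives

$$0\le\tau_lP_l(z^l)\le\langle G_l(x^l),u-z^l\rangle+\varepsilon_l\|u-z^l\|+0.5\varepsilon_l^2 .$$

Take $u=u^l$ from (A2). The right-hand side is bounded, so $P_l(z^l)\to0$. Lemma 4.1 with $y^l=z^l$ shows that $x^*$ solves (1.1).

(ii) Let $\theta_l\in[1,2)$ be the sum of the accepted $\alpha$ in stage $l$. Summing (4.4) and using the decrease of $\mu_l$, we get

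$$2\theta_l[\mu_l(z^l)-\mu_l(u)]\le\|z^{l-1}-u\|^2-\|z^l-u\|^2\quad\forall u\in V_l. \tag{4.6}$$

With $u=a^l$, (4.5) and (4.6) yield

$$\|z^l-a^l\|\le\|z^{l-1}-a^l\|+\Lambda\sqrt{2/\tau_l}.$$

Since $\{a^l\}$ has finite length, $\{z^l\}$ is bounded. The same two inequalities then show that $h_l=\|[H_l(z^l)]_+\|=O(\tau_l^{-1/2})$.

Let $p^l\in D_l$ be the point (4.2) for $y=z^l$. Then $\|p^l-z^l\|=O(h_l)$. By (A1), there is a constant $K$ such that

$$f_l(p^l)\le f_l(z^l)+Kh_l\le\mu_l(z^l)+K^2/(2\tau_l). \tag{4.7}$$

If $u\in D_l$ and $f_l(u)\le f_l(p^l)$, then (4.6) and (4.7) give

$$\|z^l-u\|\le\|z^{l-1}-u\|+K\sqrt{2/\tau_l}.$$

Let $\Phi(\cdot,t)$ now equal $f[t]$ on $\{x\in V[t]\mid H[t](x)\le\mathbf 0\}$ and $+\infty$ elsewhere. We have shown that $\{p^l\}$ satisfies (3.1) with the summable errors $e_l=O(\tau_{l-1}^{-1/2}+\tau_l^{-1/2})$. By Theorem 3.2, $\{p^l\}$ has finite length. So does $\{z^l\}$, and the two sequences have a common limit $x^*$.

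For $u=a^l$, the right-hand side of (4.6) tends to zero. Since $a^l$ minimizes $f_l$ on $D_l$, (4.7) gives $f_l(p^l)-f_l(a^l)\to0$. Let $q^l$ minimize $f_l+0.5\|\cdot-p^l\|^2$ on $D_l$. Then $0.5\|q^l-p^l\|^2\le f_l(p^l)-f_l(a^l)\to0$, and

$$\langle G_l(q^l)+q^l-p^l,u-q^l\rangle\ge0\quad\forall u\in D_l .$$

Lemma 4.1 with $x^l=y^l=q^l$ completes the proof. □

For exact tame data, take constant families and $\tau(t)=t$. Part (i) then covers every nondecreasing sequence $\tau_l\to+\infty$ and every $\varepsilon_l\to0$, including sequences chosen adaptively during the run.

## 5. Non-monotone problems

We first show that convexity cannot be removed from Theorem 4.3 (i). In $\mathbb R^3$ with coordinates $(x,y,w)$, let

$$F(x,y,w)=\big((3wx-2y)^2-w^2\big)^2+0.25\,w^2(y-wx)^2,$$

and take the exact data

$$f_l=F-w,\qquad H_l=w,\qquad V_l=[-10,10]^3. \tag{5.1}$$

They satisfy the Slater condition and all the assumptions of [16, Theorem 4.3].

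Let us recall how (APM) acts on (5.1). It has fixed parameters $\alpha>0$ and $\beta,\gamma\in(0,1)$. At a point $z$ with $z-\alpha\nabla\mu_l(z)\in V_l$, its direction is $d=-\alpha\nabla\mu_l(z)$. It takes the largest step $\gamma^jd$, $j=0,1,\dots$, that decreases $\mu_l$ by at least $\beta\gamma^j\|d\|^2$. The stage ends when the gap function, equal here to $0.5\alpha\|\nabla\mu_l(z)\|^2$, is at most $\varepsilon_l$.

**Theorem 5.1.** *Apply to* (5.1) *either* (APM) *with $\alpha\le1$ or* (DPM) *with Rule (a). Let $\tau_l=2^l\tau_0$ with $\tau_0$ large enough, and let $0<\varepsilon_l\le\tau_l^{-10}$. Then, for every $z^0$ in a neighborhood of $(1,\tau_0^{-1},\tau_0^{-1})$,*

$$z^{2l}\to(1,0,0),\qquad z^{2l+1}\to(-1,0,0).$$

*Proof.* The stages are finite, by [16, Theorem 4.3] for (APM), and by the decrease of $\mu_l$ on the compact set $V_l$ for (DPM). The estimates below keep the iterates in $[-5,5]^3$ with $\|\nabla\mu_l\|\le2$, so the box is never active. Both methods therefore make steps

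$$z^+=z-\lambda\nabla\mu_l(z),\qquad0<\lambda\le1,\qquad\mu_l(z^+)\le\mu_l(z)-\sigma\lambda\|\nabla\mu_l(z)\|^2, \tag{5.2}$$

with $\sigma=\alpha\beta$ or $\sigma=0.5$, respectively.

Fix a stage and put $s=1/\tau_l$, $\eta=y/s$, $\omega=w/s$. Since $F$ is homogeneous of degree four in $(y,w)$,

$$\mu_l=-0.5s+s^4E,\qquad E=s^{-3}q(\omega)+F(x,\eta,\omega),\qquad q(\omega)=0.5[\omega]_+^2-\omega+0.5\ge0 .$$

From now on $F$ and its derivatives are evaluated at $(x,\eta,\omega)$. Then

$$\nabla\mu_l=\big(s^4F_x,\ s^3F_\eta,\ q'(\omega)+s^3F_\omega\big).$$

On bounded sets of the scaled variables, a step thus changes $(x,\eta)$ by $O(\lambda s^2)$. Write $a=3\omega x-2\eta$ and $b=\eta-\omega x$, so that

$$F=(a^2-\omega^2)^2+0.25\,\omega^2b^2,\qquad\omega x=a+2b .$$

At $(x,\eta,\omega)=(1,2,1)$ we have $a=-1$ and $F=1/4$. Fix $\rho\in(0,0.1]$ such that $a<0$ and $F\le1/3$ whenever $|\omega-1|\le\rho$ and $(x,\eta)$ lies in the closed disc $U$ of radius $2\rho$ about $(1,2)$.

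Suppose that the stage starts within $\rho$ of $(1,2,2)$ in the scaled variables, and that $s$ is small. Initially $1/2<E\le s^{-3}$. Since $E$ decreases, $q(\omega)\le1$ throughout the stage. This implies $\omega\in[-1,3]$ and $q\le1.5(q')^2$.

Consider first an iterate with $(x,\eta)\in U$ and $E>1/2$. If $|\omega-1|\le\rho$, then $F\le2E/3$. Otherwise $q\ge\rho^2/2$, while $F$ is bounded. In both cases $q\ge s^3E/3$. Hence $|q'|\ge s^{3/2}/3$, which dominates $s^3F_\omega$, and

$$\|\nabla\mu_l\|^2\ge0.5(q')^2\ge s^3E/9 .$$

The stopping test fails at such a point, and (5.2) gives $E^+\le E\exp(-\sigma\lambda/(9s))$. The step sizes taken from an initial run of such points therefore add up to at most

$$1+(9s/\sigma)\ln(2s^{-3})\le2 .$$

So $(x,\eta)$ moves by $O(s^2)$ in total. By induction it stays in $U$ up to and including the first iterate with $E\le1/2$.

From that iterate on, $|\omega-1|\le s^{3/2}$ and $F\le1/2$. Hence $1/2\le|a|\le3/2$, $|b|\le3/2$ and $|x|<5$. At the first such iterate $a<0$, by the choice of $\rho$. Each later step changes $a$ by $O(s^{3/2})$, so $a\le-1/2$ until the stage ends.

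When the stopping test holds, $\|\nabla\mu_l\|=O(s^5)$, so $F_x=O(s)$ and $F_\eta=O(s^2)$. The only stationary point of $F(\cdot,\cdot,1)$ with $a\le-1/2$ is given by $a=-1$, $b=0$, that is, $(x,\eta)=(-1,-1)$. By compactness, the stage ends at $(-1,-1,1)+o(1)$ as $s\to0$, uniformly in the starting point.

At the next stage $s$ is halved, so this point becomes $(-1,-2,2)+o(1)$. The problem is invariant under $(x,y)\mapsto(-x,-y)$. Induction over the stages completes the proof. □

Thus warm starts can switch forever between two branches of auxiliary solutions, although each branch converges. We now prevent this by recording the length of the shortest path through all earlier sets of approximate solutions. This is the *work function* from the theory of online algorithms [8]. Minimizers of its linear perturbations were used by Sellke [21] for chasing convex sets.

Define the continuous gap function

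$$\varphi_l(x)=\max\Big\{P_l(x),\ \max_{y\in V_l}\big[\langle G_l(x),x-y\rangle-\tau_lP_l(y)-0.5\|x-y\|^2\big]\Big\}.$$

Call a finite set $A_l\subseteq V_l$ a *list* if it has two properties:

- $\varphi_l\le\tau_l^{-1/2}+\varepsilon_l$ on $A_l$;
- every $x\in V_l$ with $\|x\|\le l$ and $\varphi_l(x)\le\tau_l^{-1/2}$ lies within $2^{-l}$ of $A_l$.

Lists exist by compactness. Given a local modulus of continuity of $\varphi_l$, one can be found from approximate values of $\varphi_l$ on a fine net in $V_l$. This uses only the data of stage $l$, but its cost is exponential in $n$.

**Method (SPM).** Choose positive sequences $\tau_l\to+\infty$ and $\varepsilon_l\to0$. Draw a vector $c$ uniformly from the open unit ball. Set $z^0=\mathbf 0$ and $J_0(x)=\|x\|$.

At stage $l$, find a list $A_l$ without using $c$. If it is empty, set $J_l=J_{l-1}$ and $z^l=z^{l-1}$. Otherwise take

$$z^l\in\operatorname*{Argmin}_{a\in A_l}\{J_{l-1}(a)-\langle c,a\rangle\},\qquad J_l(x)=\min_{a\in A_l}\{J_{l-1}(a)+\|x-a\|\}.$$

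**Theorem 5.2.** *Let* (A1)–(A3) *and* (A5) *hold, and let the data, the parameters and the lists be fixed independently of $c$. Then, for almost every $c$, the sequence $\{z^l\}$ of* (SPM) *converges to a solution of* (1.1).

*Proof.* Take $a^l$ from Lemma 4.2. By (4.1), $\varphi_l(a^l)\le\Lambda^2/(2\tau_l)$. Hence, for large $l$, the list $A_l$ contains a point $b^l$ with $\|b^l-a^l\|\le2^{-l}$. The sequence $\{b^l\}$ has finite length.

Each $J_l$ is $1$-Lipschitz, and therefore $J_l\ge J_{l-1}\ge\|\cdot\|$. For large $l$,

$$J_l(b^l)\le J_{l-1}(b^{l-1})+\|b^l-b^{l-1}\| .$$

Thus $J_l$ increases to a finite $1$-Lipschitz function $J$, uniformly on bounded sets.

Since $\|c\|<1$, the point $z^l$ minimizes $J_l-\langle c,\cdot\rangle$ over all of $\mathbb R^n$ for large $l$. Hence $(1-\|c\|)\|z^l\|\le J(\mathbf 0)$, and every limit point of $\{z^l\}$ minimizes $J-\langle c,\cdot\rangle$. Each such minimizer is a subgradient at $c$ of the convex function

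$$J^*(c)=\sup_x\{\langle c,x\rangle-J(x)\}.$$

This function is finite on the unit ball, so it is differentiable at almost every point of that ball. For such $c$ the minimizer is unique, and $\{z^l\}$ converges.

Finally, $\varphi_l(z^l)\to0$, so Lemma 4.1 applies with $x^l=y^l=z^l$. □

The restriction to one parameter in (A3) cannot be removed by any method. The argument is of the same kind as Bakushinskii's veto [5].

**Example 5.3.** Let $V_l=[0,1]$, $H_l\equiv-1$ and $G_l(x)=s_lx+t_l(x-1)$, where $\{s_l\}$ and $\{t_l\}$ are positive and nonincreasing. Consider any method, possibly randomized, that forms $z^l$ from the first $l$ approximations. Suppose it converges almost surely to the solution whenever both sequences are eventually constant.

Present the pairs $(s,t)=4^{-j}(3,1)$ for odd $j$ and $4^{-j}(1,3)$ for even $j$. The corresponding solutions are $1/4$ and $3/4$. Repeat the $j$-th pair up to a stage at which $z^l$ is within $1/8$ of its solution with probability at least $1-2^{-j}$, and then pass to the next pair. Both parameter sequences are monotone and tend to zero. By the Borel–Cantelli lemma, $\{z^l\}$ diverges almost surely.

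## 6. Conclusions

For approximations taken monotonically from a tame one-parameter family, convergence of the whole sequence does not require knowledge of their accuracy, under the boundedness and regularity conditions stated above. In the convex case it follows from a length estimate that is uniform over parameter sequences and step sizes, and it is attained with the direction finding problem of (APM). In the non-convex case warm-started descent fails even for exact polynomial data. Convergence can then be restored under (A5) by a randomized selection rule, which does not need potentiality either. With two independent approximation parameters, no method can guarantee convergence.

The constant $C$ in (3.2) is not explicit, and Method (SPM) relies on exhaustive search. We do not know whether local descent steps combined with memory can replace that search for non-convex potentials.
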